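# UNIVERSALITY AND NEAR-MINIMAX RATES FOR LINEAR STOCHASTIC APPROXIMATION USING DETERMINISTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much can be gained by designing the deterministic sequences of a stochastic approximation algorithm whose update is linear in the simulation output. Suppose the dimension $p$ is at least two, the objective is Lipschitz near the feasible cube and within a bounded distance of a known quadratic penalty, and the noise is sub-Gaussian with bounded density. We show that the one-simulation algorithm, storing only its iterate, can then reproduce with high probability any deterministic finite-precision adaptive algorithm with prescribed batch sizes. The extra simulations use large perturbations, and their number is governed by that algorithm's computation. With linear memory, linear or quadratic growth of the objective can replace the known penalty. For fixed $p$ and a prescribed budget $N$, this gives the minimax errors $N^{-1/2}$ for convex and $N^{-1/(p+2)}$ for multimodal objectives, up to logarithms. For coercive Lipschitz convex objectives, the form with memory needs only bounded perturbations. Independent spherical perturbations of bounded radius, combined with scalar weights, cannot beat $N^{-1/4}$.

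## 1 INTRODUCTION

Kiefer-Wolfowitz type algorithms, including the *simultaneous perturbation stochastic approximation* (SPSA) of Spall (1992, 1997), add to the parameter a multiple of each simulation output. They make no comparisons, and their perturbations do not depend on the data. Bhatnagar et al. (2003) found experimentally that deterministic perturbations can outperform random ones. Xiong, Wang, and Fu (2002) introduced a general form with separate deterministic sequences for the perturbation and the update direction. They studied convergence and asymptotic normality for periodic sequences, and asked whether a suitable design can converge faster than randomization. Prashanth et al. (2020) gave further designs, and Lauand and Meyn (2022, 2025) obtained acceleration from deterministic or negatively correlated probing when the measurements are noise-free.

With noise, the known guarantees for these linear schemes fall well short of what general algorithms achieve. For Lipschitz convex objectives, random directions give error of order $N^{-1/4}$ after $N$ simulations (Flaxman et al. 2005). Hu et al. (2016) showed that the bias and variance bounds of the usual gradient estimators cannot deliver the minimax rate $N^{-1/2}$. That rate is approached by nonlinear adaptive algorithms (Nemirovsky and Yudin 1983, Agarwal et al. 2013, Carpentier et al. 2026). For multimodal objectives, annealed SPSA converges in probability (Maryak and Chin 2001), and state-dependent noise gives algebraic rates (Engquist et al. 2022), but neither result gives the minimax rate.

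In this paper we show that the design of the sequences can close these gaps. When the objective carries a known quadratic penalty, and under mild conditions on the noise, an adaptive algorithm can be encoded in the two sequences of Xiong, Wang, and Fu. The resulting sequences are not periodic, and some of their perturbations are large. With linear memory, the necessary comparisons can instead be extracted from the growth of the unknown objective.

Storing a computation in the digits of a real number is an idea from analog computation (Siegelmann and Sontag 1995), as is the use of sines to read and restore digits (Koiran and Moore 1999, Graça et al. 2008). The result closest in spirit is the universality theorem of Abbe and Sandon (2020) for stochastic gradient descent. They design the network being trained, whereas here the design is in the sequences.

Section 2 states the results, Section 3 describes the constructions, and Section 4 discusses their limits. The proofs are collected in the Appendix.

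## 2 UNIVERSALITY AND RATES OF CONVERGENCE

We wish to minimize $L:\mathbb R^p\to\mathbb R$ over $\Theta=[0,1]^p$. Write $L^*=\min_\Theta L$, and let $u_1,\dots,u_p$ be the coordinate vectors. The one-simulation form of Xiong, Wang, and Fu (2002) simulates at $\theta_n+c_nd_n$ and subtracts $a_ny_nr_n/c_n$ from $\theta_n$. We allow arbitrary deterministic vectors $r_n,d_n$, so the gains can be absorbed into them:

(1D)
$$\theta_{n+1}=\theta_n-y_nr_n,\qquad y_n=L(\theta_n+d_n)+e_n,\qquad \theta_1=0. \tag{1}$$

We also consider the form with linear memory, which covers momentum, averaging and two-timescale filtering:

(MD)
$$z_{n+1}=A_nz_n-y_nr_n,\qquad y_n=L(B_nz_n)+e_n. \tag{2}$$

Here $z_1$, the vectors $r_n$ and the matrices $A_n,B_n$ are deterministic. The output is $\theta_{N+1}=B_{N+1}z_{N+1}$. One component of $z_n$ is kept equal to 1, so affine operations are available.

Let $K\ge2$ and $\mathcal F_n=\sigma(e_1,\dots,e_{n-1})$. We use the following conditions.

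(A1) $|L|\le K$ on $\Theta$, and $L$ is $K$-Lipschitz on the set of points within distance 1 of $\Theta$.

(A2) $E(e^{\lambda e_n}\mid\mathcal F_n)\le e^{K^2\lambda^2/2}$ for all real $\lambda$.

(A3) Given $\mathcal F_n$, the noise $e_n$ has a density bounded by $K$.

Each positive result also needs one condition on $L$ away from $\Theta$. Put $\psi(t)=[L(tu_1)+L(-tu_1)]/2$.

(B1) $|L(\theta)-\|\theta\|^2|\le K$ for all $\theta$.

(B2) For a known $\rho\in\{1,2\}$ and all $0\le s\le t$,
$$(t^\rho-s^\rho)/K-K\le\psi(t)-\psi(s)\le K(t^\rho-s^\rho)+K.$$

(B3) $L$ is convex and $K$-Lipschitz on $\mathbb R^p$, and $\psi(K)-\psi(0)\ge1$.

After rescaling, (B1) covers a bounded loss plus a known ridge term. It also covers any bounded objective on a bounded neighborhood of $\Theta$, extended by the penalty $\|\theta\|^2$. Every coercive Lipschitz convex function satisfies (B3) for some $K$, and (B3) implies (B2) with $\rho=1$. The standing assumptions of Xiong, Wang, and Fu place $\psi'(t)$ between two positive multiples of $t$ for large $t$. They therefore imply (B2) with $\rho=2$ for some $K$.

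We next specify the algorithms to be reproduced.

**Definition.** A *program* of width $W$ is a fixed list of $S\ge1$ instructions acting on $W$ bits, initially zero. There are $p$ fields of $b\ge1$ bits holding the binary digits of a point $q\in\Theta$, and one answer field. An instruction is one of the following.

- A *gate* replaces one bit by the NAND of two bits.
- A *query*, with a prescribed batch size $m$, runs $m$ simulations at $q$ and forms their average $\bar y$. It stores the integer nearest to $2^b\bar y$ in the answer field, in two's complement and dropping overflow.

The output is the final $q$. We write $M$ for the sum of the batch sizes.

Since NAND gates generate all Boolean functions, every deterministic finite-precision algorithm with prescribed batch sizes is a program.

We say that $N$ iterations of a recursion *reproduce the program to precision $w$* if $M$ of them, fixed in advance, are matched in order with the program's simulations, and the following holds with probability at least $1-2^{-w}$. The point $\theta_{N+1}$ is within $2^{-w}$ of the output that the program gives when each of its simulations returns $L(q)+e_n$, where $n$ is the matched iteration. For i.i.d. noise, that output has exactly the program's own distribution.

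In the next two propositions, $C$ and $w_0$ are absolute constants, and $w$ is any integer with
$$w\ge\max\{w_0,\ W,\ \log_2(K^2+S+M)\}. \tag{3}$$

**Proposition 2.1 (universality of the one-simulation algorithm):** Let $p\ge2$. For every program there are deterministic sequences $\{r_n\}$, $\{d_n\}$ of length
$$N\le M+Cw^3S,$$
with $\|r_n\|,\|d_n\|\le2^{Cw}$, such that (1) reproduces the program to precision $w$ for every objective and noise satisfying (A1–3) and (B1).

Proof. In the Appendix. □

**Proposition 2.2 (universality without a known penalty):** For every program there is a recursion (2), of state dimension at most $W+C$ and length
$$N\le M+CK^2w^3S,$$
that reproduces the program to precision $w$ for every objective and noise satisfying (A1–3) and (B2).

Proof. In the Appendix. □

In both bounds the coefficient of $M$ is one. If a program's computation is small enough relative to its simulation budget, reproducing it costs only a factor $1+o(1)$. This yields the following rates.

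**Proposition 2.3 (near-minimax rates):** Fix $p$ and $K$. For all large $N$ there are recursions of length $N$, not depending on $L$ or the noise, for which the following bounds hold with probability at least $1-1/N$. The constant $C$ depends only on $p$ and $K$.

1. Assume (A1–3). Use (1) under (B1) with $p\ge2$, or use (2) under (B2). If $L$ is convex on $\Theta$, then
$$L(\theta_{N+1})-L^*\le CN^{-1/2}(\log N)^{2p+1}. \tag{4}$$
2. In the same two settings, without convexity,
$$L(\theta_{N+1})-L^*\le C\left(\frac{\log N}{N}\right)^{1/(p+2)}.$$
3. Assume only (A2) and (B3). Then a recursion (2) of state dimension $2p+O(1)$ satisfies (4), with all its simulation points of norm at most $C$.

Proof. In the Appendix. □

Under Gaussian noise no algorithm can improve the exponents $1/2$ and $1/(p+2)$; see Shamir (2013) and Wang et al. (2019) for bounds of this type. The usual testing arguments apply to our classes, because they only require small changes to $L$ on a bounded set. In part 1, only $O((\log N)^{p+4})$ iterations are spent on computation. Part 3 shows that, with memory, the convex rate needs neither large perturbations nor a density for the noise.

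We now compare with random directions. Let $r_n$ be uniform on the unit sphere and independent of the past. Let the center $x_n\in\Theta$ and the radius $c_n\in(0,\bar c]$ depend on the past in any way. With independent standard normal noise, put
$$y_n^\pm=L(x_n\pm c_nr_n)+e_n^\pm,\qquad Y_n=y_n^+\ \text{ or }\ Y_n=(y_n^+-y_n^-)/2.$$
Consider outputs
$$\hat\theta=\Pi\Big(\theta_0+\sum_{n=1}^N\gamma_nY_nr_n\Big), \tag{5}$$
where $\Pi$ is projection onto $\Theta$, and $\theta_0$ and the scalars $\gamma_n$ are deterministic. This covers the one-simulation and two-simulation algorithms with any preassigned gains, scalar momentum and averaging, when the simulations are centered at the projection of the iterate.

**Proposition 2.4 (limit of random directions):** Let $p\ge2$. There is $c>0$, depending only on $p$ and $\bar c$, such that for every $N$ and every scheme (5), some convex 1-Lipschitz $L$ has
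$$P\big(L(\hat\theta)-L^*\ge cN^{-1/4}\big)\ge c.$$
Outside the simulated region, $L$ can be modified to satisfy (A1) and either (B1) or (B3), with $K$ depending only on $p$ and $\bar c$.

Proof. In the Appendix. □

## 3 CONSTRUCTION OF THE SEQUENCES

For (1), we regard the components of the iterate as registers $x_1,\dots,x_p$. Under (B1), the perturbation $Ru_i$ returns
$$y=R^2+2Rx_i+\|x\|^2+O(K+|e_n|).$$
For large $R$, this is a known constant plus a reading of $x_i$ with very little relative noise. Likewise, if one register is made large, an unperturbed simulation returns almost exactly its square.

**Lemma 3.1:** Assume (B1), and suppose $K+|e_n|\le H$ in the iterations used. Consider the assignments
$$x_j\leftarrow x_j+\alpha x_i+\beta\quad(i=j\text{ allowed}),\qquad x_2\leftarrow x_2^2,$$
where $|\alpha|,|\beta|\le H$. Each can be carried out for all $\|x\|\le H$, with error at most $1/H$ and no change in the other registers. This takes at most five iterations of (1), with $\|r_n\|,\|d_n\|\le H^{C}$ for an absolute constant $C$.

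The program's memory will be the binary expansion of an integer held in $x_1$, and $x_2$ will be scratch space. Call an operation *realizable* if, for each constant $C_1$, there is a constant $C$ with the following property. Whenever $K+|e_n|\le2^{w+1}$ and the registers and parameters have size at most $2^{C_1w}$, the operation can be done with error at most $2^{-C_1w}$. It must use at most $Cw^2$ iterations, with $\|r_n\|,\|d_n\|\le2^{Cw}$.

**Lemma 3.2:** Under (B1) the following operations are realizable.

(R1) $x_j\leftarrow x_j+\alpha x_i+\beta$.

(R2) $x_2\leftarrow\sin(\alpha x_1+\beta)$.

(R3) $x_2\leftarrow\operatorname{bit}_j(Z)$, where $j\le C_1w$ and $Z\ge0$ is an integer with $|x_1-Z|\le1/4$.

(R4) Rounding $x_1$ to the nearest integer, when its distance from $\mathbb Z+\frac12$ is at least $2^{-C_1w}$. This overwrites $x_2$.

A query is then performed in three steps.

1. Move the iterate very close to $q$, keeping the memory in the low-order digits of $x_1$.
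2. Run $m$ iterations with $d_n=0$ and a small gain, so that the average accumulates in still lower digits.
3. Scale $x_1$ back up and round it.

For (2), storage is available and only comparisons are missing. We obtain them from the evenness of $\psi$. For a scale $\Lambda>0$, a linear iteration that solves $\psi(\Lambda v)=\psi(\Lambda t)$ from above approaches $v=|t|$, although $\psi$ is unknown.

**Lemma 3.3:** Let $0<\nu\le10^{-4}/K$ and $\eta=41K\nu$. Suppose that, from stored numbers $t,v$ with $|t|\le v\le4$, the recursion (2) can form a number $D$ satisfying
$$-\nu\le D\le8K(v-|t|)+\nu,\qquad D\ge\frac{v-|t|}{20K}-\nu\ \text{ if }v\ge\frac1{20}. \tag{6}$$
Then a fixed list of affine operations and $O(K^2\log^2(1/\nu))$ such evaluations, using $O(1)$ registers, maps any $t\in[-1,1]$ to a number $s$ with $|s|\le1+\eta$. If $|t|\ge\eta$, then $|s-\operatorname{sign}t|\le\eta$.

For convex objectives we reproduce the classical nested interval search. A call at level $i$ has its first $i$ coordinates fixed. At level $p$ it returns that point and an estimate of its value. A call at level $i-1$ starts with $\zeta=h=1/2$ and repeats the following steps $J$ times.

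1. Call level $i$ with coordinate $i$ equal to $\zeta+h/2$, and then to $\zeta-h/2$. Let $\hat D$ be the first estimate minus the second.
2. Take any $s\in[-1,1]$, subject to $s=\operatorname{sign}\hat D$ when $|\hat D|\ge\delta$.
3. Set $\zeta\leftarrow\zeta-sh/4$ and then $h\leftarrow3h/4$.

It then returns the result of a last call to level $i$, with coordinate $i$ equal to $\zeta$.

**Lemma 3.4:** Let $L$ be convex and $K$-Lipschitz on $\Theta$, let $K(3/4)^J\le\delta$, and let every estimate at level $p$ have error at most $\delta$. Then level 0 uses $(2J+1)^p$ estimates and returns a point $q$ with $L(q)-L^*\le2(J+2)^p\delta$.

## 4 CONCLUSION

Under the stated growth and noise conditions, a recursion that is linear in the simulation outputs, with all coefficients fixed in advance, can reproduce adaptive algorithms. It attains the minimax exponents for convex and for multimodal Lipschitz objectives. For convex objectives this is a polynomial improvement over the random-direction schemes of Proposition 2.4.

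These are results about what the design of sequences can achieve, and we do not propose the constructions as practical methods. The sequences depend on the budget, and the logarithmic factor in (4) is exponential in $p$. The memoryless construction uses large perturbations and high precision. We have not determined whether (1) can attain (4) with bounded perturbations, or without a known penalty.

## APPENDIX

**Proof of Lemma 3.1:**

Let $R=8H^4$. First take $d_n=Ru_i$ and $r_n=-\alpha u_j/(2R)$. This adds $\alpha R/2+\alpha x_i$ to $x_j$, with error at most $H(H^2+H)/(2R)\le H^3/R$. The new iterate has norm at most $HR$.

Next put $\gamma=\beta-\alpha R/2$, so that $|\gamma|\le HR$. Take $d_n=R^3u_1$ and $r_n=-\gamma u_j/R^6$. This adds $\gamma$ to $x_j$, with error at most
$$HR\Big(\frac{2HR}{R^3}+\frac{H^2R^2+H}{R^6}\Big)\le\frac{3H^2}R.$$
The two errors sum to less than $1/H$, which proves the first assignment.

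For the second, let $\Gamma=8H^3$ and let $t$ be the value of $x_2$. Multiply $x_2$ by $\Gamma$. One iteration with $d_n=0$ and $r_n=-u_2$ changes it to $\Gamma t+\Gamma^2t^2$, with error at most $2H^2$. Dividing by $\Gamma^2$ gives $t^2$, with error at most $H/\Gamma+2H^2/\Gamma^2<1/(2H)$. The two scalings are instances of the first assignment. We perform them with $H$ replaced by a large fixed power of $H$, so that they add at most $1/(2H)$ to the error. □

**Proof of Lemma 3.2:**

Lemma 3.1 gives (R1).

For (R2), put $\phi=\alpha x_1+\beta-\pi/2$ and $t=2^{-k}\phi$, where $k$ is a large multiple of $w$. Using Lemma 3.1, set $x_2$ to $t$ and then to $2-t^2$. This equals $2\cos\tau$, where $\tau=2\arcsin(t/2)$ and $|\tau-t|\le|t|^3$. Applying $x_2\leftarrow x_2^2-2$ a total of $k$ times and halving gives $\cos(2^k\tau)$. This is within $|\phi|^34^{-k}$ of $\cos\phi=\sin(\alpha x_1+\beta)$.

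The exact intermediate values of $x_2$ are bounded by an absolute constant. Errors are therefore amplified by at most $2^{O(w)}$, and $H=2^{Cw}$ suffices in Lemma 3.1. The cost is $O(w)$ iterations.

For (R3), the number $\xi=\sin(\pi(x_1+\frac12)/2^j)$ is negative exactly when $\operatorname{bit}_j(Z)=1$, and $|\xi|\ge2^{-j-1}$. We amplify its sign with the polynomial used by Valiant (1984),
$$g(t)=(1-(1-t)^2)^2.$$
It is increasing on $[0,1]$, where its only fixed points are $0$, $t_0=(3-\sqrt5)/2$ and $1$. The derivatives there are $0$, $6-2\sqrt5>1$ and $0$. Hence $O(w)$ applications of $g$ carry $t_0-\xi/3$ to within the required distance of the bit. Each application is a bounded number of assignments from Lemma 3.1, and errors again grow by at most $2^{O(w)}$.

For (R4), iterate
$$x_1\leftarrow x_1-\frac{\sin(2\pi x_1)}{2\pi}$$
by means of (R2) and (R1). This map is increasing and 2-Lipschitz, and it commutes with integer shifts. Its fixed points are the integers, with derivative 0, and the points of $\mathbb Z+\frac12$, with derivative 2. Thus $O(w)$ applications suffice, with error amplification $2^{O(w)}$. Each costs $O(w)$ iterations. □

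**Proof of Proposition 2.1:**

Call the run of the program with the matched noise the *reference run*. Let $\mathcal E$ be the event that

- $|e_n|\le2^w$ for all $n\le N$; and
- in each query of the reference run, $2^b\bar y$ is at distance at least $2^{-8w}$ from $\mathbb Z+\frac12$.

By (A2) and (3), the first condition fails with probability at most $2N\exp(-2^{w-1})$.

For the second, condition on the past before the last simulation of a batch. Then $2^b\bar y$ is a constant plus $2^be_n/m$. The excluded values of $e_n$ form a periodic set, with period at most $2^w$ and relative length $2^{1-8w}$. Its intersection with $[-2^w,2^w]$ has measure at most $6\cdot2^{-7w}$. By (A3), all queries together add at most $6KS2^{-7w}\le6\cdot2^{-5w}$ to the failure probability.

Since $N=O(w^34^w)$, we have $P(\mathcal E)\ge1-2^{-w}$ if $w_0$ is large. From now on we work on $\mathcal E$ and use Lemma 3.2 with $C_1=200$.

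Between instructions, $x_1$ approximates an integer $0\le Z<2^{6w}$ whose lowest $4w$ bits are zero. The other positions hold the program's $W$ bits and two adjacent spare bits, which are zero. Initially $Z=0$. By (R3) and (R1) we can perform the *move*
$$Z\leftarrow Z+\gamma\operatorname{bit}_j(Z)+\gamma'$$
for prescribed integers $|\gamma|,|\gamma'|\le2^{61w}$. Moves can clear and copy bits.

*Gates.* Add the two input bits at the lower spare position. The upper spare bit is then their AND. Clear the target bit, copy the complement of the AND into it, and clear the spare bits.

*Queries.* Proceed as follows.

1. For $i\ge3$, set $x_i$ to zero and build $q_i$ in it from its bits, using (R3) and (R1).

2. By $2b$ moves, replace $Z$ by
$$Z'=Z+2^{20w}q_2+2^{60w}q_1.$$
Both added terms are integers, and the last is a multiple of $2^{40w}$.

3. Set
$$x_2\leftarrow\frac{2^{20w}}{2\pi}\sin\big(2\pi\,2^{-40w}x_1\big),\qquad\text{then}\qquad x_1\leftarrow2^{-60w}x_1.$$
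By periodicity and $|\sin t-t|\le|t|^3$, we get $x_2=q_2+O(2^{-14w})$. Also $x_1=q_1+O(2^{-40w})$. The iterate is therefore within $2^{-13w}$ of $q$.

4. Run the $m$ matched iterations, with $d_n=0$ and $r_n=-2^{b-60w}u_1/m$. By induction on these iterations, $|y_n|\le2^{w+2}$, the total displacement is at most $2^{-57w}$, and the iterate stays within $2^{-12w}$ of $q$. By (A1), the average of the $y_n$ is within $K2^{-12w}$ of the reference average $\bar y$.

5. Set $x_1\leftarrow2^{60w}x_1+2^{3w}$. Now $x_1$ is within $2^{-9w}$ of $Z'+2^{3w}+2^b\bar y$. On $\mathcal E$, operation (R4) applies and gives $Z'+2^{3w}+I$, where $I$ is the integer nearest to $2^b\bar y$.

6. Since $|I|\le2^{2w+3}$, the number $2^{3w}+I$ occupies only the lowest $4w$ bits. Its low-order bits give the two's complement representation of $I$. Copy them into the answer field. Then clear all positions below $4w$ and all positions from $6w$ upward.

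We check the rounding errors ignored above. Each realizable operation contributes at most $2^{-130w}$ to the error in the stored integer, even after the scalings. There are $O(wS)$ operations, so the accumulated error stays below $2^{-100w}$. This justifies every use of (R3) and the estimates in steps 3 and 5.

By induction on the instructions, the stored bits agree with those of the reference run. After the last instruction, steps 1–3 place the iterate within $2^{-w}$ of the output. Apart from the $M$ matched iterations, we have used $O(wS)$ operations of $O(w^2)$ iterations each. □

**Proof of Lemma 3.3:**

We first approximate $a=|t|$ for $|t|\le3.5$. Start from $v=4$ and iterate
$$v'=v-\frac{D-\nu}{8K}.$$
By (6), $a\le v'\le v+\nu/(4K)$. If $v\ge1/20$, then also
$$v'-a\le\Big(1-\frac1{160K^2}\Big)(v-a)+\frac\nu{4K}.$$
In particular, $v$ decreases whenever $v-a>1/20$, so $v$ remains in $[a,4]$. After $O(K^2\log(1/\nu))$ steps we obtain a number $V(t)$ with
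$$0\le V(t)-|t|\le\tfrac1{10},\qquad V(t)-|t|\le\eta\ \text{ if }|t|\ge\tfrac1{20}.$$

For $|t|\le1.25$, put $\sigma(t)=[V(2t+1)-V(2t-1)]/2$. If $t\ge0$, then
$$\min(2t,1)-\tfrac1{20}\le\sigma(t)\le\min(2t,1)+\eta/2.$$
The term $1/20$ can be replaced by $\eta/2$ when $|2t-1|\ge1/20$. Symmetric bounds hold for $t\le0$. Thus repeated application of $\sigma$ stays in $[-1-\eta,1+\eta]$.

If $\eta\le t\le0.475$, then $\sigma(t)\ge3t/2$. If $t>0.475$, then $\sigma(t)\ge0.9$. If $t\ge0.9$, then $|\sigma(t)-1|\le\eta$. Hence $O(\log(1/\nu))$ applications give the required $s$. □

**Proof of Proposition 2.2:**

The event $\mathcal E$ defined above again has probability at least $1-2^{-w}$. Take $\Lambda=2^{32w}$ and $\nu=2^{-30w}$. Estimate
$$[\psi(\Lambda v)-\psi(\Lambda t)]/\Lambda^\rho$$
by four simulations, at $\pm\Lambda vu_1$ and $\pm\Lambda tu_1$.

For $a=|t|\le v\le4$ we have $0\le v^\rho-a^\rho\le8(v-a)$. If $v\ge1/20$, we also have $v^\rho-a^\rho\ge(v-a)/20$. Since $\psi$ is even and $(K+2^{w+1})/\Lambda^\rho\le\nu$, condition (B2) gives (6) on $\mathcal E$. By Lemma 3.3, a sign can be computed with tolerance $\eta\le2^{-28w}$ using $O(K^2w^2)$ simulations.

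Store each program bit in its own register, with error at most $\eta$. The NAND of $\beta_1$ and $\beta_2$ is $(1+s)/2$, where $s$ is the sign of $(3/2-\beta_1-\beta_2)/2$. Gates therefore preserve the error bound.

The query point is a linear function of the bit registers. Simulate there $m$ times, and accumulate in one register a number $X$ within $2^{-25w}$ of
$$2^b\bar y+2^{3w}+\tfrac12.$$
On $\mathcal E$, the displayed number lies in $(0,2^{4w})$ and is at distance at least $2^{-8w}$ from the integers. For $j=4w-1,\dots,0$, compute the sign $s_j$ of $(X-2^j)/2^{4w}$, and subtract $2^j(1+s_j)/2$ from $X$.

The accumulated error in $X$ stays below $2^{-23w}$. Each sign is therefore taken of a number with modulus between $2^{-13w}$ and 1. So the numbers $(1+s_j)/2$ are, within $\eta$, the binary digits of the integer nearest to $2^b\bar y+2^{3w}$. Write the low-order ones into the answer field as they are produced.

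Each instruction uses $O(w)$ signs, and the final point is read off linearly. □

**Proof of Lemma 3.4:**

Let $G_i$ be the minimum of $L$ over its last $p-i$ coordinates, each ranging over $[0,1]$. It is convex and $K$-Lipschitz. Suppose that level $i$ returns a point with value at most $G_i+\epsilon_i$, where $\epsilon_p=0$. Its estimate is then within $\epsilon_i+\delta$ of $G_i$.

Consider one round at level $i-1$, and regard $G_i$ as a function of coordinate $i$. The new search interval lies in $[\zeta-h,\zeta+h]$ and contains $[\zeta-h/2,\zeta+h/2]$. Points on the right are discarded only if $s>-1$, and hence only if $\hat D>-\delta$. In that case
$$G_i(\zeta+h/2)-G_i(\zeta-h/2)\ge-2\epsilon_i-3\delta.$$
By convexity, every point discarded on the right has value at least $G_i(\zeta+h/2)-\epsilon_i-2\delta$. The left side is symmetric. Each round therefore raises the minimum over the interval by at most $\epsilon_i+2\delta$.

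Using the center of the final interval costs at most another $\delta$. We may thus take
$$\epsilon_{i-1}=J(\epsilon_i+2\delta)+\delta+\epsilon_i.$$
Then $\epsilon_{i-1}+2\delta\le(J+2)(\epsilon_i+2\delta)$, which gives the error bound. Each call makes $2J+1$ calls to the next level, which gives the count. □

**Proof of Proposition 2.3:**

In this proof constants may depend on $p$ and $K$. By (A2), batches of size $m=\lceil C\delta^{-2}\log N\rceil$ make all batch averages of the noise smaller than any prescribed constant multiple of $\delta$, with probability at least $1-1/(2N)$. Any unused iterations leave the state unchanged.

1. Use the nested search with exact signs, $J=O(\log N)$ and
$$\delta=C'N^{-1/2}(\log N)^{(p+1)/2}.$$
For large $C'$ we have $M\le N/2$. All search points are dyadic with $O(J)$ digits. Hence $b=O(\log N)$ suffices to represent them and to round estimates within $\delta/2$.

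   The order of the calls is fixed, and each addition or comparison takes $O(\log N)$ gates. We obtain a program with $W=O(\log N)$ and $S=O((\log N)^{p+1})$.

   Apply Proposition 2.1 or 2.2 with $w=O(\log N)$ and $2^{-w}\le1/(2N)$. The overhead is $O((\log N)^{p+4})\le N/2$. Lemma 3.4 and (A1) bound the error by $O(N^{-1/2}(\log N)^{(3p+1)/2})$, which implies (4).

2. Put $\delta=C'(\log N/N)^{1/(p+2)}$. Query each point of a dyadic grid of mesh comparable to $\delta$, retaining the point with the smallest estimate. Its error is $O(\delta)$, and $M\le N/2$ for large $C'$. Here $W=O(\log N)$ and $S=O(\delta^{-p}\log N)$. Propositions 2.1 and 2.2 therefore apply with overhead $o(N)$.

3. We implement the nested search directly in (2). Take $\Lambda=100K$. By (B3), the function $\varphi(t)=\psi(\Lambda t)/\Lambda$ is even, convex and $K$-Lipschitz, with slope at least $1/K$ for $t\ge1/100$. Hence any estimate of $\varphi(v)-\varphi(t)$ with error at most $\nu$ satisfies (6). Four batches give such an estimate, at points of norm at most $400K$.

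   Choose $\nu$ to be a small constant multiple of $\delta$, so that $(K\sqrt p+1)\eta\le\delta/2$. Store one center and one estimate for each level. In each round, obtain $s$ by applying Lemma 3.3 to $\hat D/(K\sqrt p+1)$.

   The computed $s$ is within $\eta$ of a value allowed in step 2 of the search. Compare with the run that uses those allowed values. Its centers differ from the computed ones by at most $\eta\sum h/4\le\eta/2$. By induction, all estimates are within $\delta$ of the objective at the points of that run. In particular $|\hat D|\le K\sqrt p+2\delta$, so for large $N$ the inputs to Lemma 3.3 lie in $[-1,1]$.

   Lemma 3.4 now gives error $O(\delta(\log N)^p)$. There are $O((\log N)^p)$ signs, each using $O(\log^2N)$ batches. We may therefore take $\delta=C'N^{-1/2}(\log N)^{(p+3)/2}$. Since $(3p+3)/2\le2p+1$, this proves (4). □

**Proof of Proposition 2.4:**

By reflection, assume that the first coordinate of $\theta_0$ is at least $1/2$. For $0<\epsilon\le1$, let
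$$L(x)=\max\{|u_2^Tx-\tfrac12|,\ \epsilon\,u_1^Tx\}.$$
Then $L^*=0$. Within distance $\bar c$ of $\Theta$, the derivative $\partial_1L$ lies in $[0,\epsilon]$ and vanishes outside the strip $|u_2^Tx-\frac12|\le(1+\bar c)\epsilon$.

Put $\xi_n=Y_nu_1^Tr_n$, and let $\mu_n$ be its mean given the past. For either choice of $Y_n$, the divergence theorem gives
$$\mu_n=\frac{c_n}p\,E_U\,\partial_1L(x_n+c_nU),$$
where $U$ is uniform on the unit ball. The point $x_n+c_nU$ falls in the strip with probability at most $C\epsilon/c_n$. Hence $|\mu_n|\le C\epsilon^2$, and
$$\Big|\sum_n\gamma_n\mu_n\Big|\le C\epsilon^2\sqrt N\,\|\gamma\|. \tag{7}$$

The conditional variance of $\xi_n$ is at least $1/(2p)$, and its conditional fourth moment is bounded. By orthogonality and Burkholder's inequality, the martingale sum $X=\sum_n\gamma_n(\xi_n-\mu_n)$ satisfies
$$EX^2\ge\|\gamma\|^2/(2p),\qquad EX^4\le C\|\gamma\|^4.$$
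Since $EX=0$, Hölder's inequality gives $EX_+=E|X|/2\ge c_1\|\gamma\|$. The Paley-Zygmund inequality then gives $P(X\ge c_1\|\gamma\|/2)\ge c_2>0$.

Take $\epsilon=c_3N^{-1/4}$, with $c_3$ so small that (7) is at most $c_1\|\gamma\|/2$. With probability at least $c_2$, the first coordinate of $\hat\theta$ is then at least $1/2$, and so $L(\hat\theta)\ge\epsilon/2$.

Finally, replacing $L$ by $\max\{L(x),\|x\|-\sqrt p-\bar c\}$ gives (B3). Replacing it by $\|x\|^2$ at distance more than $1+\bar c$ from $\Theta$ gives (B1). Both versions satisfy (A1), and neither changes any simulation. □
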